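# On the Gap between the Square-Root and the ℓ₁ Exact Penalty Functions for Smooth Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a lower-order penalty function can be exact although the ℓ₁ penalty function is not. The constraints have Lipschitz gradients. Exactness is understood locally and for all objectives at once, so that it is equivalent to an error bound. For equality constraints, for convex inequalities and for a single inequality, we prove that exactness of the square-root penalty with a parameter below an explicit, sharp threshold forces exactness of the ℓ₁ penalty. Hence no order between 1/2 and 1 gains anything in these classes. The same holds for arbitrary inequalities if exactness is required uniformly in the right-hand side, and such exactness is then equivalent to the constant positive linear dependence condition. For a fixed right-hand side, intermediate orders do occur with two or more nonconvex inequalities. In that case exactness of order $p>q/(q+1)$ still makes the ℓ₁ penalty exact at every minimizer with growth of order $q$, and this bound is sharp.

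**Keywords:** constrained optimization, exact penalty function, square-root penalty, Hölder error bound, constraint qualification

## 1. Introduction

We are concerned with the problem

$$
(\mathrm P):\quad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0,\quad i\in I=\{1,\dots,m\},
$$

with continuous $f,g_i:R^n\to R$ and feasible set $X_0$. Write $t^+=\max\{t,0\}$. For $0<p\le1$, the penalty function of order $p$ is

$$
F_p(x,\rho)=f(x)+\rho V_p(x),\qquad V_p(x)=\sum_{i\in I}g_i^+(x)^p. \tag{1}
$$

The function $F_1$ goes back to Zangwill [1]. Orders $p<1$ have been recommended for two reasons. They can be exact without a constraint qualification, because Hölder error bounds hold very widely [2, 3]. They can also be exact with a small parameter; under a second-order sufficient condition every $\rho>0$ works locally [4]. Meng, Dang and Yang [5] take $F_{1/2}$ as an exact penalty function and develop two smoothing methods for it.

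This raises two questions. Is the square root special among the lower orders? Can both advantages be had together, that is, can a small parameter suffice for constraints on which $F_1$ fails? For the classes of constraints listed below, we show that the answers are yes and no.

Fix $x^*\in X_0$ and discard the constraints that are inactive there. Let $\nabla g_i$ be Lipschitz near $x^*$ with constant $L_i>0$, and put

$$
\ell=\sum_{i\in I}\sqrt{L_i},\qquad \Lambda=\sum_{i\in I}L_i .
$$

*Exact* will mean exact near $x^*$ for all objectives with $\|\nabla f\|\le1$. *Stably exact* will mean that this holds uniformly in the right-hand side (Definition 2.1). Our main results are the following.

| Constraints | Hypothesis on $F_{1/2}(\cdot,\rho)$ | Conclusion |
|---|---|---|
| equalities, or one inequality | exact with $\rho<1/\ell$ | $F_1$ is exact |
| convex inequalities | exact with $\rho<\sqrt2/\ell$ | $F_1$ is exact |
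| arbitrary inequalities | stably exact with $\rho<\sqrt{2/\Lambda}$ | $F_1$ is stably exact |

Each statement fails if equality is allowed in the bound on $\rho$. In each row, the infimum of the admissible square-root parameters is therefore either zero or at least the threshold, and exactness of any order $p>1/2$ implies exactness of order 1. The third row also yields a characterization of the constant positive linear dependence condition (CPLD) of Qi and Wei [6]. For arbitrary inequalities with a fixed right-hand side there is no such gap, and Theorem 3.4 gives the sharp substitute.

The closest earlier work is that of Yang and Meng [7] and Meng and Yang [8, 9]. They derive first- and second-order optimality conditions from lower-order exactness, and the values $1/2$ and $2/3$ appear there through Taylor expansion. Their conclusions are multiplier rules at one point, whereas ours are Lipschitz error bounds on a neighborhood.

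Two special cases of the gap in the *order* are within reach of known arguments, and we do not claim them. For convex constraints one can combine such a Taylor expansion with Li's theorem on Abadie's condition [10]. For analytic equations one can eliminate the regular equations and inspect the first nonzero Taylor term. Thom [11] studied the zero sets of $C^\infty$ maps that satisfy a Hölder error bound. Behling and Iusem [12] proved that a Lipschitz error bound makes the solution set of an equation a manifold. That CPLD is sufficient for error bounds, including parametric ones, is known [13, 14]. To our knowledge, the sharp thresholds, the gap for equations of finite smoothness, the necessity of CPLD and Theorem 3.4 are new.

Section 2 proves an ascent lemma and treats equalities. Section 3 treats inequalities. Section 4 contains the examples that establish sharpness, and some closing remarks.

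## 2. A threshold for equality constraints

Distances $d(\cdot,\cdot)$ in $R^n$ are Euclidean, and $B_s$ is the closed ball of radius $s$ about the origin. For $b\in R^m$ let $X_b=\{x: g_i(x)\le b_i,\ i\in I\}$.

**Definition 2.1.** The pair $(p,\rho)$ is *exact at* $x^*$ if there is a neighborhood $U$ of $x^*$ such that

$$
F_p(x,\rho)\ge \inf_{X_0}f\qquad\text{for all }x\in U
$$

and all smooth $f$ with $\|\nabla f\|\le 1$. It is *stably exact at* $x^*$ if one neighborhood $U$ serves for all the systems $g_i-b_i\le0$ with $X_b\cap U\ne\emptyset$. The order $p$ is (stably) exact if $(p,\rho)$ is so for some $\rho>0$.

The link with error bounds is standard [15, 16].

**Lemma 2.1.** *The pair $(p,\rho)$ is exact at $x^*$, with neighborhood $U$, if and only if*

$$
d(x,X_0)\le\rho V_p(x)\qquad\text{for all }x\in U. \tag{2}
$$

**Proof:** Sufficiency follows from $f(x)\ge\inf_{X_0}f-d(x,X_0)$. For necessity, take $f=(\|\cdot-x\|^2+\epsilon^2)^{1/2}$ and let $\epsilon\to0$. □

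The lemma applies equally to each shifted system. If $U$ is small and meets $X_b$, then the violations $(g_i-b_i)^+$ are uniformly small on $U$. Consequently,

$$
\text{if some order }p>\tfrac12\text{ is (stably) exact, then so is }(\tfrac12,\rho)\text{ for every }\rho>0. \tag{3}
$$

The next lemma is our main tool. It shows that a square-root error bound with a small constant lets gradient ascent carry any violation, however slight, to a violation of definite size. The underlying idea, that one can escape from a nearly convex set at a definite rate, is familiar in geometric inference [17].

**Lemma 2.2.** *Let $\mathcal F$ be a family of functions with $L$-Lipschitz gradients on a Euclidean ball $B_R$, and suppose that*

$$
Z=\{u\in B_R:\varphi(u)\le0\text{ for all }\varphi\in\mathcal F\}
$$

*is nonempty. Let $0<\delta\le R$ and $c>L/2$. Assume that for every $u\in B_\delta\setminus Z$ some $\varphi\in\mathcal F$ satisfies*

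$$
\varphi(u)\ge c\,d(u,Z)^2. \tag{4}
$$

*(a) Suppose that $\|\nabla\varphi\|\le L\delta/2$ on $B_{\delta/2}$ for all $\varphi\in\mathcal F$. Then for every $u_0\in B_{\delta/2}\setminus Z$ there are $\varphi\in\mathcal F$ and $u$ with $\delta/2<\|u\|\le\delta$ such that*

$$
\varphi(u)\ge(c-L/2)\|u-u_0\|^2 .
$$

*(b) Suppose that $c>L$, and that $\varphi(0)=0$ and $\nabla\varphi(0)=0$ for all $\varphi\in\mathcal F$. Then $Z$ contains a neighborhood of $0$.*

**Proof:** (a) Given $u_k\in B_{\delta/2}\setminus Z$, choose $\varphi_k$ satisfying (4) at $u_k$, and set

$$
u_{k+1}=u_k+\nabla\varphi_k(u_k)/L,\qquad s_k=\|u_{k+1}-u_k\|,\qquad d_k=d(u_k,Z).
$$

Then $u_{k+1}\in B_\delta$. For every $w\in Z$,

$$
\begin{aligned}
0\ge\varphi_k(w)&\ge\varphi_k(u_k)+\nabla\varphi_k(u_k)^T(w-u_k)-\tfrac L2\|w-u_k\|^2\\
&=\varphi_k(u_k)+\tfrac L2\left(s_k^2-\|w-u_{k+1}\|^2\right).
\end{aligned}
$$

With $\gamma=2c/L>1$, this gives

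$$
d_{k+1}^2\ge s_k^2+\gamma d_k^2. \tag{5}
$$

Thus $u_{k+1}\notin Z$, and $d_k$ grows geometrically. So there is a first index $N$ with $\|u_N\|>\delta/2$.

Put $\mu=\sqrt{1-1/\gamma}$. Since $\mu^2+1/\gamma=1$, the Cauchy–Schwarz inequality and (5) yield $d_{k+1}\ge\mu s_k+d_k$. Summing, we get $d_N\ge\mu\|u_N-u_0\|$. Now apply (4) at $u=u_N$, and note that $c\mu^2=c-L/2$.

(b) Here $\|\nabla\varphi(u)\|\le L\|u\|$ and $\varphi(u)\le L\|u\|^2/2$. If $u_0\in B_{\delta/2}\setminus Z$, part (a) gives a point $u$ with $\|u\|>\delta/2$ and

$$
\|u-u_0\|\le\theta\|u\|,\qquad \theta=\sqrt{L/(2c-L)}<1 .
$$

Hence $\|u_0\|\ge(1-\theta)\delta/2$. □

We shall change coordinates twice, and must do so without losing constants.

**Lemma 2.3.** *Let $X(u,z)$ have a Lipschitz derivative near $(0,0)$, with $X(0,0)=x^*$ and $\|\partial_uX(0,0)\|\le1$. Let $L'>L$. Suppose that $\nabla\varphi$ is $L$-Lipschitz on a given neighborhood of $x^*$ and $\nabla\varphi(x^*)=0$. Then $u\mapsto\varphi(X(u,z))$ has an $L'$-Lipschitz gradient for $(u,z)$ in a neighborhood of $(0,0)$ that does not depend on $\varphi$.*

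**Proof:** The gradient is $(\partial_uX)^T\nabla\varphi(X)$. On a convex neighborhood, its Lipschitz constant in $u$ is at most

$$
L\sup\|\partial_uX\|^2+\mathrm{Lip}(\partial_uX)\,L\sup\|X-x^*\|.
$$

This is less than $L'$ once the neighborhood is small. □

**Theorem 2.1.** *Let $h:R^n\to R^m$ be continuous, let $S=h^{-1}(0)$ and $x^*\in S$, and let $|\cdot|$ be any norm on $R^m$. Suppose that, near $x^*$, the derivative $h'$ is $L$-Lipschitz in the operator norm and*

$$
|h(x)|\ge c\,d(x,S)^2\qquad\text{with }c>L. \tag{6}
$$

*Then $d(x,S)\le K|h(x)|$ near $x^*$ for some $K$. Moreover, $S$ is locally a manifold of class $C^{1,1}$, with tangent space $\ker h'(x^*)$ at $x^*$.*

**Proof:** Take $x^*=0$. Let $A=h'(0)$, $T=\ker A$ and $Y=\operatorname{im}A$. Let $P$ be the orthogonal projection onto $T$, and let $Q$ be a linear projection of $R^m$ onto $Y$. The map $x\mapsto(Px,Qh(x))\in T\times Y$ has a local inverse $X(u,z)$ with Lipschitz derivative, and $\partial_uX(0,0)$ is the inclusion of $T$.

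Let $\mathcal F$ consist of the functions $u\mapsto y^Th(X(u,0))$, where $y\perp Y$ has dual norm at most 1. They vanish at $0$ together with their gradients. Fix $L<L'<c'<c$. By Lemma 2.3, their gradients are $L'$-Lipschitz on some ball $B_R\subset T$. By duality,

$$
r(u):=\max_{\varphi\in\mathcal F}\varphi(u)=\min_{w\in T^\perp}|h(X(u,0))+Aw|. \tag{7}
$$

The vector $h(X(u,0))$ lies in $\ker Q$, which is complementary to $Y$. Hence $|h(X(u,0))|\le Cr(u)$ for a constant $C$. The set $Z$ of Lemma 2.2 is therefore $\{u\in B_R:X(u,0)\in S\}$.

Let $u$ be small, put $x=X(u,0)$, and let $w$ attain the minimum in (7). Then $|Aw|\le(C+1)r(u)$. Since $A$ is injective on $T^\perp$, we have $\|w\|=O(r(u))$. Thus

$$
|h(x+w)|\le r(u)+L(\|x\|+\|w\|)\|w\|\le(c/c')\,r(u)
$$

for all $u$ in a sufficiently small ball $B_\delta$.

A point of $S$ nearest to $x+w$ is close to $0$, so its image under $P$ belongs to $Z$. As $P(x+w)=u$, it follows that $d(x+w,S)\ge d(u,Z)$. By (6), we obtain $r(u)\ge c'd(u,Z)^2$ on $B_\delta$.

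Lemma 2.2(b) now shows that $Z$ contains a neighborhood of $0$ in $T$. So $S$ coincides near $0$ with the manifold $\{X(u,0)\}$, and

$$
d(x,S)\le\|X(Px,Qh(x))-X(Px,0)\|\le K|h(x)|. \qquad\square
$$

An equality $h_i=0$, written as two inequalities, contributes $|h_i|^p$ to $V_p$. In the next statement each equality is counted once in $\ell$.

**Corollary 2.1.** *Let the constraints be equalities $h_i=0$ with $L_i$-Lipschitz gradients near $x^*$. If $(\frac12,\rho)$ is exact at $x^*$ for some $\rho<1/\ell$, or if some order $p>\frac12$ is exact at $x^*$, then the order 1 is exact at $x^*$.*

**Proof:** By (3) it suffices to treat the first case. Use the norm $|v|=\max_i|v_i|/L_i$, for which $L=1$ and $V_{1/2}\le\ell\sqrt{|h|}$. Then (2) gives (6) with $c=(\rho\ell)^{-2}>1$. □

For orders strictly above the critical one, a different argument gives an explicit constant in any dimension. It also allows Hölder continuous derivatives.

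**Theorem 2.2.** *Let $h$ be a map between normed spaces, let $S=h^{-1}(0)$ and $x^*\in S$. Suppose that, on the closed ball of radius $R$ about $x^*$, the map $h$ is differentiable and*

$$
\|h'(x)-h'(y)\|\le L\|x-y\|^\alpha,\qquad d(x,S)\le\kappa\|h(x)\|^p ,
$$

*where $\alpha,p\in(0,1]$ and $\beta=p(1+\alpha)-1>0$. Choose $0<\tau\le R/4$ with $16\kappa L^p\tau^\beta\le1-2^{-\beta}$. Then*

$$
d(x,S)\le2\tau(4\kappa/\tau)^{1/p}\,\|h(x)\|\qquad\text{whenever }\|x-x^*\|<\tau .
$$

**Proof:** Assume $d(x,S)>0$. Choose $y\in S$ with $t_0=\|x-y\|\le\min\{\tau,\frac43d(x,S)\}$. Put $v=(x-y)/t_0$ and $D(t)=d(y+tv,S)/t$, so that $D(t_0)\ge3/4$. All points used below lie within $4\tau$ of $x^*$.

Let $2t\le\tau$, and let $w\in S$ satisfy $\|w-y-2tv\|\le2t$; the point $y$ is one such $w$. Then $\|w-y\|\le4t$. Expanding $h(y)=h(w)=0$ about $z=(y+w)/2$ and adding, we find $\|h(z)\|\le L(2t)^{1+\alpha}$. Therefore

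$$
d(y+tv,S)\le\|y+tv-z\|+d(z,S)\le\tfrac12\|w-y-2tv\|+\kappa L^p(2t)^{1+\beta}.
$$

Taking the infimum over $w$ gives $D(t)\le D(2t)+2\kappa L^p(2t)^\beta$.

Now choose $k\ge0$ with $t=2^kt_0\in(\tau/2,\tau]$. Summing the last inequality along $t_0,2t_0,\dots$, we get $D(t)\ge\frac34-\frac18>\frac12$. Hence $\|h(y+tv)\|\ge N:=(t/(2\kappa))^{1/p}$. The choice of $\tau$ also gives $Lt^{1+\alpha}\le(t/(16\kappa))^{1/p}\le N/8$. Two expansions about $y$ then show that

$$
\frac{\|h(x)\|}{t_0}\ge\|h'(y)v\|-Lt_0^\alpha\ge\frac Nt-2Lt^\alpha\ge\frac{3N}{4t}\ge\frac3{4\tau}\Big(\frac{\tau}{4\kappa}\Big)^{1/p}.
$$

Since $d(x,S)\le t_0$, the assertion follows. □

The Levenberg–Marquardt method has been analyzed under Hölder error bounds; see, for example, [18]. By either theorem, if the Jacobian is Lipschitz and the exponent exceeds $1/2$, that hypothesis is equivalent to the Lipschitz error bound used by Yamashita and Fukushima [19].

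There is also a consequence for unconstrained minimizers, isolated or not. We use the theorem of Fefferman and Phong [20] (see also [21]): *a nonnegative, compactly supported $C^4$ function on $R^n$ is a finite sum of squares of functions with locally Lipschitz gradients.*

**Corollary 2.2.** *Let $x^*$ be a local minimizer of $f\in C^4(R^n)$, and let $S=\{x:f(x)=f(x^*)\}$. If $f(x)-f(x^*)\ge c\,d(x,S)^q$ near $x^*$ for some $c>0$ and $0<q<4$, then such an inequality holds with $q=2$.*

**Proof:** After multiplication by a cutoff function, the quoted theorem gives $f-f(x^*)=\|h\|^2$ near $x^*$, with $h'$ Lipschitz. Since $q/2<2$, condition (6) holds near $x^*$. Apply Theorem 2.1. □

## 3. Thresholds for inequality constraints

In this section $g_i(x^*)=0$, and $\nabla g_i$ is $L_i$-Lipschitz near $x^*$, for all $i\in I$. A family of vectors is *positively dependent* if some nontrivial nonnegative combination of them vanishes.

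**Definition 3.1** [6]**.** CPLD holds at $x^*$ if, whenever $\{\nabla g_i(x^*)\}_{i\in J}$ is positively dependent for some $J\subset I$, the family $\{\nabla g_i(x)\}_{i\in J}$ is linearly dependent for all $x$ near $x^*$.

**Theorem 3.1.** *The following statements are equivalent.*

*(a) The pair $(\frac12,\rho)$ is stably exact at $x^*$ for some $\rho<\sqrt{2/\Lambda}$.*

*(b) Some order $p>\frac12$ is stably exact at $x^*$.*

*(c) The order 1 is stably exact at $x^*$.*

*(d) CPLD holds at $x^*$.*

**Proof:** Statement (c) implies (b), and (b) implies (a) by (3).

*(a) implies (d).* It suffices to treat a minimal set $J$ whose gradients at $x^*$ are positively dependent. Write $\sum_{i\in J}\lambda_i\nabla g_i(x^*)=0$, where $0<\lambda_i\le1$ and $\lambda_j=1$ for some $j$. Put $J'=J\setminus\{j\}$. The gradients indexed by $J'$ are linearly independent. Otherwise, subtracting a suitable multiple of a relation among them would give a nonnegative relation with smaller support.

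Let $T$ be their orthogonal complement and $P$ the orthogonal projection onto $T$. The map

$$
x\mapsto(u,z)=\big(P(x-x^*),\,(g_i(x))_{i\in J'}\big)
$$

has a local inverse $X(u,z)$ of the kind required in Lemma 2.3. The function $\varphi=\sum_{i\in J}\lambda_ig_i$ has a $\Lambda$-Lipschitz gradient that vanishes at $x^*$. Define

$$
G(u,z)=g_j(X(u,z))=\varphi(X(u,z))-\sum_{i\in J'}\lambda_iz_i .
$$

We shall prove that $G$ is independent of $u$ near the origin. Then $g_j$ is locally a differentiable function of $(g_i)_{i\in J'}$, which gives the required linear dependence.

Put $c=\rho^{-2}$ and fix $L'$ with $\Lambda<L'<2c$. On a small set $W=B_R\times[-R,R]^{J'}$, the function $G$ decreases in each $z_i$, and $\nabla_uG$ is $L'$-Lipschitz in $u$. Also $G(0,0)=0$ and $\nabla_uG(0,0)=0$.

Let $\delta$ be much smaller than $R$. For $\|z\|\le\delta$ and $t\ge\min_{B_\delta}G(\cdot,z)$, put $Z=\{u\in B_R:G(u,z)\le t\}$. We claim that

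$$
G(u,z)-t\ge c\,d(u,Z)^2\qquad\text{for }u\in B_\delta\setminus Z. \tag{8}
$$

To see this, take $b_i=z_i$ for $i\in J'$, $b_j=t$, and $b_i=1$ for $i\notin J$. The set $X_b$ contains a point within $O(\delta)$ of $x^*$, so stable exactness applies to it. At $X(u,z)$ only the $j$th shifted constraint is violated. Hence

$$
d(X(u,z),X_b)\le\rho\sqrt{G(u,z)-t}.
$$

A nearest point of $X_b$ is also within $O(\delta)$ of $x^*$, so it equals $X(u',z')$ for some $(u',z')\in W$. Feasibility gives $z'\le z$, and therefore $G(u',z)\le G(u',z')\le t$. Thus $u'\in Z$. Since $\|u-u'\|\le\|X(u,z)-X(u',z')\|$, inequality (8) follows.

First take $z=0$ and $t=\min_{B_\delta}G(\cdot,0)\le0$. If $t<0$, a point $w\in Z$ nearest to $0$ is nonzero and satisfies

$$
c\|w\|^2\le-t\le-G(w,0)\le L'\|w\|^2/2,
$$

which is impossible. So $t=0$.

For $u\in B_{\delta/3}$, a nearest point $w\in Z$ lies in $B_{2\delta/3}$, because $0\in Z$. It is thus an interior minimizer of $G(\cdot,0)$ on $B_\delta$, and its gradient vanishes. Hence $G(u,0)\le L'd(u,Z)^2/2$, and (8) forces $u\in Z$. We conclude that $G(\cdot,0)=0$ on $B_\sigma$, where $\sigma=\delta/3$.

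It follows that $\eta(z)=\max_{B_\sigma}\|\nabla_uG(\cdot,z)\|$ tends to $0$ with $z$. Suppose that $z$ is small and $G(u_0,z)>G(\bar u,z)=:t$ for some $u_0,\bar u\in B_{\sigma/4}$. Apply Lemma 2.2(a) to the single function $G(\cdot,z)-t$, with $\sigma$ in place of $\delta$. It gives $u\in B_\sigma$ with

$$
(c-L'/2)(\sigma/4)^2\le G(u,z)-G(\bar u,z)\le2\sigma\eta(z).
$$

This is false for all sufficiently small $z$. So $G$ is independent of $u$ near the origin.

*(d) implies (c).* This direction is known in substance [13, 14]; we include the argument to show uniformity in $b$. By CPLD, a family of gradients that is linearly independent at a point $y$ near $x^*$ is not positively dependent at $x^*$. By compactness and continuity, there is then a constant $C$ such that

$$
\sum_i\lambda_i\le C\Big\|\sum_i\lambda_i\nabla g_i(y)\Big\| \tag{9}
$$

whenever $y$ is near $x^*$ and $\lambda\ge0$ is supported on such a family.

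Let $U$ be a small ball about $x^*$ that meets $X_b$, and let $x\in U\setminus X_b$. Let $y\in X_b$ be nearest to $x$, and put $d=\|x-y\|$. Let $y_k$ minimize

$$
\|w-x\|^2+\|w-y\|^2+k\sum_i\big((g_i(w)-b_i)^+\big)^2
$$

over $w\in R^n$. Comparison with $w=y$ shows that $y_k$ is bounded, and that every limit point $w$ lies in $X_b$ and satisfies $\|w-x\|^2+\|w-y\|^2\le d^2$. Thus $y_k\to y$.

For large $k$, stationarity gives

$$
x+y-2y_k=\sum_i\lambda_i\nabla g_i(y_k),
$$

where $\lambda\ge0$ is supported on indices with $g_i(y_k)>b_i$. By Carathéodory's theorem we may assume that the gradients used are linearly independent. Take the inner product with $x-y_k$, and use (9) together with

$$
\nabla g_i(y_k)^T(x-y_k)\le (g_i(x)-b_i)^++\tfrac\Lambda2\|x-y_k\|^2
$$

for those indices. Letting $k\to\infty$, we obtain

$$
d\le C\Big(\sum_i(g_i(x)-b_i)^++\tfrac\Lambda2d^2\Big).
$$

If $U$ is so small that $C\Lambda d\le1$, this is (c) with parameter $2C$. □

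We now keep the right-hand side fixed. For convex constraints the gap persists.

**Theorem 3.2.** *Let the $g_i$ be convex. If $(\frac12,\rho)$ is exact at $x^*$ for some $\rho<\sqrt2/\ell$, then the order 1 is exact at $x^*$.*

**Proof:** Take $x^*=0$. By (2), for $x$ near $0$,

$$
g_i(x)\le\tfrac12L_i\,d(x,X_0)^2\ \text{ for all }i\quad\Longrightarrow\quad x\in X_0. \tag{10}
$$

Let $M$ be the linear span of $X_0$, and let $J$ index the constraints that vanish identically on $X_0$. Fix $y$ near $0$ in the relative interior of $X_0$. By convexity, $g_i(y)<0$ for $i\notin J$.

For $i\in J$, the vector $a_i=\nabla g_i(y)$ is orthogonal to $M$. So $g_i(x)\ge a_i^Tx$ for all $x$, with equality on $X_0$. Hence $\nabla g_i=a_i$ on $X_0$ near $0$.

Suppose that $v\perp M$ and $a_i^Tv\le0$ for all $i\in J$. For small $t>0$, the point $y+tv$ has distance $t\|v\|$ from $X_0$ and satisfies the premise of (10). So $v=0$. By compactness, there is a constant $C$ with

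$$
d(x,M)\le C\sum_{i\in J}(a_i^Tx)^+\le CV_1(x). \tag{11}
$$

Next, let $x\in M$ be near $0$, with $g_i(x)\le0$ for $i\notin J$. For $i\in J$, expand $g_i$ about the projection of $x$ onto $X_0$. The linear term vanishes, so (10) shows that $x\in X_0$.

Finally, let $x$ be any point near $0$, and let $x'$ be its projection onto $M$. By (11), $g_i(x')\le C'V_1(x)$ for all $i$. Take $t=C''V_1(x)$ with $C''$ large. By convexity, $(1-t)x'+ty$ satisfies the constraints outside $J$. It lies in $M$ and near $0$, so it belongs to $X_0$. Its distance from $x$ is $O(V_1(x))$. □

For one constraint, the threshold also leads to a complete test for exactness of the square root. For quadratic $g$, the validity of the order $1/2$ is known from Luo and Sturm [3].

**Theorem 3.3.** *Let $m=1$, $g=g_1$ and $x^*=0$.*

*(a) If $(\frac12,\rho)$ is exact at $0$ for some $\rho<1/\sqrt{L_1}$, then the order 1 is exact at $0$.*

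*(b) Let $g\in C^2$. If $\nabla g(0)\ne0$, or if $\nabla^2g(0)$ has a negative eigenvalue, then the order $\frac12$ is exact at $0$. Otherwise, let $T=\ker\nabla^2g(0)$, fix a sufficiently small $\sigma>0$, and put*

$$
\psi(u)=\min\{g(u+v):v\perp T,\ \|v\|\le\sigma\},\qquad u\in T.
$$

*Then the order $\frac12$ is exact at $0$ if and only if $\psi\le0$ near $0$.*

**Proof:** If $\nabla g(0)\neq0$, then CPLD holds, and both parts follow from Theorem 3.1. So let $\nabla g(0)=0$.

In case (a), Lemma 2.2(b) with $\mathcal F=\{g\}$ shows that $0$ is interior to $X_0$, and the conclusion is immediate.

For (b), suppose first that $e^T\nabla^2g(0)e<0$ for a unit vector $e$. At $x$ near $0$, choose the sign of $e$ so that $\nabla g(x)^Te\le0$. Then $g(x+te)\le g(x)-ct^2$ for small $t\ge0$ and a fixed $c>0$. This gives (2) with $p=\frac12$.

In the remaining case, $g(u+v)$ is uniformly strongly convex in $v$. For small $u$, the implicit function theorem shows that the minimum is attained at a $C^1$ function $v(u)$ with $v(0)=0$. The gradient $\nabla\psi(u)$ is the projection of $\nabla g(u+v(u))$ onto $T$. Hence $\psi\in C^2$, and $\psi$, $\nabla\psi$ and $\nabla^2\psi$ vanish at $0$.

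Suppose that $\psi\le0$ near $0$, and let $g(u+v)>0$. The segment from $u+v$ to $u+v(u)$ contains a zero $y$ of $g$. Strong convexity along this segment gives $g(u+v)\ge c\|u+v-y\|^2$ for a fixed $c>0$. So the order $\frac12$ is exact.

Conversely, let $(\frac12,\rho)$ be exact. Choose $R$ so small that $\nabla\psi$ has a Lipschitz constant below $\rho^{-2}$ on $B_R$, and put $Z=\{u\in B_R:\psi(u)\le0\}$. Feasible points near $0$ project into $Z$. Thus (2) at $u+v(u)$ gives $\psi(u)\ge\rho^{-2}d(u,Z)^2$ for small $u\notin Z$. By Lemma 2.2(b), $\psi\le0$ near $0$. □

With two nonconvex inequalities and a fixed right-hand side, orders in $(\frac12,1)$ do occur (Example 4.3). Even then, the Lipschitz bound can fail only in a thin layer around $X_0$. We use Hoffman's theorem [22]: *for every matrix $A$ there is $H$ such that each consistent system $Av\le b$ has a solution with $\|v\|\le H\sum_i(-b_i)^+$.*

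**Theorem 3.4.** *Let an order $p\in(\frac12,1)$ be exact at $x^*$. Then there is $C$ such that, for $x$ near $x^*$,*

$$
d(x,X_0)\le C\max\big\{V_1(x),\ \|x-x^*\|^{p/(1-p)}\big\}. \tag{12}
$$

*Suppose further that $f$ is Lipschitz near $x^*$, and that $f(x)\ge f(x^*)+c\|x-x^*\|^q$ for feasible $x$ near $x^*$, where $c>0$, $q\ge1$ and $p>q/(q+1)$. Then $x^*$ is a strict local minimizer of $F_1(\cdot,\rho)$ for all large $\rho$.*

**Proof:** Let (2) hold with parameter $\rho_0$. Put $e=\|x-x^*\|$, $d=d(x,X_0)\le e$ and $a_i=\nabla g_i(x^*)$. Let $y\in X_0$ be nearest to $x$. For $\|v\|\le d$,

$$
|g_i(x+v)-g_i(x)-a_i^Tv|\le2\Lambda ed. \tag{13}
$$

So $y-x$ solves the linear system

$$
g_i(x)+a_i^Tv\le2\Lambda ed,\qquad i\in I.
$$

Let $v$ be its solution of least norm. Then $\|v\|\le d$, and $\|v\|\le HV_1(x)$ with $H$ independent of $x$. By (13), $g_i(x+v)\le4\Lambda ed$ for all $i$. Applying (2) at $x+v$, we get

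$$
d\le HV_1(x)+\rho_0m(4\Lambda ed)^p .
$$

Thus either $d\le2HV_1(x)$ or $d^{1-p}\le2\rho_0m(4\Lambda e)^p$. This proves (12).

Let $K$ be a Lipschitz constant of $f$. For $e\le1$ we have $\|y-x^*\|^q\ge(e-d)^q\ge e^q-qd$. Hence

$$
f(x)\ge f(y)-Kd\ge f(x^*)+ce^q-(K+cq)d .
$$

Since $p/(1-p)>q$, inequality (12) gives

$$
f(x)+C(K+cq)V_1(x)\ge f(x^*)+\tfrac c2e^q
$$

for small $e$. □

## 4. Examples and concluding remarks

In all examples $x^*=0$.

**Example 4.1.** On $R^2$, take the equalities $h_i=L_ix_1x_2=0$, $i\in I$. Their gradients are $L_i$-Lipschitz, and

$$
d(x,X_0)=\min\{|x_1|,|x_2|\}\le\sqrt{|x_1x_2|}=V_{1/2}(x)/\ell .
$$

So $(\frac12,1/\ell)$ is exact. The points $(t,t)$ show that no order above $\frac12$ is exact. The single inequality $x_1x_2\le0$ behaves in the same way. Thus the constants in Theorem 2.1, Corollary 2.1 and Theorem 3.3(a) are sharp.

**Example 4.2.** On $R$, take $g_i=L_ix^2/2$. Then $d(x,X_0)=(\sqrt2/\ell)V_{1/2}(x)$, and the order 1 is not exact. So Theorem 3.2 is sharp.

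For $m=1$, $L_1=1$ and $b\ge0$, we have

$$
d(x,X_b)=(|x|-\sqrt{2b})^+\le\sqrt2\,\sqrt{(x^2/2-b)^+}.
$$

Hence $(\frac12,\sqrt{2/\Lambda})$ is stably exact although CPLD fails. So the constant in Theorem 3.1 cannot be increased. Similarly, $h(x)=|x|^{1+\alpha}$ and $f(x)=x^4$ show that the exponents in Theorem 2.2 and Corollary 2.2 are sharp.

**Example 4.3.** Let $g_1=x_1^2x_2$ and $g_2=x_2-x_1^4$. Then $X_0=\{x:x_2\le0\}$. If $x_2>0$, then either $g_2\ge x_2/2$ or $g_1\ge x_2^{3/2}/\sqrt2$. So the order $2/3$ is exact. The points $(t,t^4)$ exclude every higher order. Therefore stability cannot be dropped from Theorem 3.1, nor convexity from Theorem 3.2, nor $m=1$ from Theorem 3.3(a).

**Example 4.4.** Let $p\in(\frac12,1)$ and $q=p/(1-p)>1$. Take the problem

$$
\min\ -x_2-\tfrac12|x_1|^q\quad\text{s.t.}\quad -x_1\le0,\quad x_2\le0,\quad x_1x_2+|x_1|^{q+1}\le0 .
$$

The constraints are $C^2$, and $X_0=\{x:x_1\ge0,\ x_2\le-x_1^q\}$.

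If $x_1\ge0\ge x_2$, then $s=(x_2+x_1^q)^+$ satisfies $d(x,X_0)\le s\le x_1^q$. Hence $g_3^+(x)=x_1s\ge s^{1/p}$. Any point near $0$ can be moved into this quadrant by a step of length at most $V_1(x)$, which changes $g_3$ by $O(V_1(x))$. So the order $p$ is exact.

On $X_0$ near $0$, we have $f(x)\ge|x_2|/2\ge\frac12\|x\|_\infty^q$. However,

$$
F_{p'}((t,0),\rho)=-\tfrac12t^q+\rho\,t^{(q+1)p'}<0
$$

for every $p'>p$, every $\rho$ and all small $t>0$. Thus every order in $(\frac12,1)$ occurs as the largest exact order. The same points show that the exponent in (12) and the condition $p>q/(q+1)$ are sharp.

We end with two remarks. First, the gap is a property of the constraints, and it can fail for an individual objective. For $\min x^3$ subject to $x^4=0$, the origin is a local minimizer of $F_{3/4}(\cdot,1)$ but never of $F_1(\cdot,\rho)$.

Second, the thresholds affect the accuracy of smoothing. The first method of [5] replaces $\sqrt t$ by $t^{3/2}/(3\epsilon)$ on $[0,\epsilon]$. Its Theorem 2.3 bounds the objective error of an $\epsilon$-feasible global minimizer $\bar x$ of the smoothed function by $\frac43m\rho\sqrt\epsilon$. Below any of our thresholds, $(1,K)$ is exact on some neighborhood $U$ for some $K$. Suppose that $\bar x\in U$ and $\|\nabla f\|\le1$. With $t=\max_ig_i^+(\bar x)$ and $f^*=\inf_{X_0}f$, we then have

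$$
\frac{\rho\,t^{3/2}}{3\epsilon}\le f^*-f(\bar x)\le Kmt .
$$

Hence $0\le f^*-f(\bar x)\le9(Km)^3\epsilon^2/\rho^2$. In this situation the error is of order $\epsilon^2$ rather than $\sqrt\epsilon$.
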